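# The Time Step as a Slip Length in Minimizing Movements for Thin Films with Midpoint Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** The no-slip thin film equation pins the edge of a drop. We show that the single-step minimizing movement scheme with midpoint mobility, introduced by Deng and Wei, releases it, and we determine the rate. For the mobility $\rho^3+b\rho^2$ with $b\ge0$ and time step $\tau$, a parabolic drop follows Tanner's law, with the exact constant, on the time scale $\log(1/(\tau+b))$. The time step thus acts as a slip length. For the mobility $\rho^n$ with $3<n<4$, every compactly supported drop spreads in a time of order $\tau^{-(n-3)/(4-n)}$. For $n\ge4$ and small $\tau$, the parabolic drop is a fixed point. The results hold for every choice of minimizers in this nonconvex scheme.

## 1. Introduction

We study the time discretization of the thin film equation
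$$\partial_t\rho+\big(M(\rho)\rho_{xxx}\big)_x=0\ \text{ in }\mathbb R\times(0,\infty),\qquad M(\rho)=\rho^n+b\rho^2,\tag{1.1}$$
where $n\ge3$ and $0\le b\le1$. Here $\rho$ is the height of a liquid drop. For $n=3$, the parameter $b$ is a Navier slip length, and $b=0$ is the no-slip condition. Equation (1.1) is a Wasserstein-like gradient flow of
$$\mathcal E(\rho)=\frac12\int\rho_x^2\,dx\quad\text{on}\quad\mathcal P=\Big\{\rho\in H^1(\mathbb R):\ \rho\ge0,\ \int\rho\,dx=1\Big\}.$$
Among drops supported in $[-\ell/2,\ell/2]$, the energy has the unique minimizer $\Pi_\ell(x)=6\ell^{-3}(\ell^2/4-x^2)_+$. Its energy is $6\ell^{-3}$, its height is $3/(2\ell)$, and its contact angle is $\theta(\ell):=6\ell^{-2}$.

Without slip, moving a contact line costs infinite dissipation [10]. For $b=0$, solutions of (1.1) obtained as limits of positive ones have constant support. This was proved for $n\ge4$ in [2], and recently for all $n\ge3$ in [11]. For $n=3$ and small $b>0$, a drop is expected to stay nearly parabolic while each edge advances with speed $\theta^3/(3\log(1/b))$. This is Tanner's law [14, 15]. In the time variable $s=t/\log(1/b)$ it gives the width
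$$\ell'=\tfrac23\theta(\ell)^3,\qquad\text{that is,}\qquad \ell(s)=(\ell_0^7+1008\,s)^{1/7}.\tag{1.2}$$

Minimizing movements based on transport distances converge for thin film equations with concave mobilities [12]. Carrillo, Wang and Wei [3] compute such schemes with a single step in the dynamical formulation of the distance. Deng and Wei [5] evaluate the mobility at the midpoint of that step, and their examples include the non-concave mobility $\rho^3$. Before spatial discretization, their scheme with time step $0<\tau\le1$ reads
$$\rho^{k+1}\in\arg\min_{\rho\in\mathcal P}\ \mathcal E(\rho)+\frac1{2\tau}\int\frac{m^2}{M\big(\frac12(\rho^k+\rho)\big)}\,dx,\qquad \rho-\rho^k+m_x=0,\quad m(\pm\infty)=0.\tag{1.3}$$
Where the denominator vanishes, the integrand is $0$ if $m=0$ and $+\infty$ otherwise.

The mobility in (1.3) depends on the new profile, so one step can wet dry ground at finite cost. This raises a question that we have not found in the literature: *does the scheme pin the contact line as the equation does, and if not, what law does it impose?* A spatial mesh is known to produce an effective slip in contact line computations [1]. In (1.3) there is no mesh, and any such effect comes from the time step alone.

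We answer the question for every $n\ge3$. For $b=0$ and $\rho^0=\Pi_{\ell_0}$, the time that the scheme needs to halve the height of the drop behaves as follows as $\tau\to0$.

| Exponent | Time to halve the height |
|---|---|
| $n=3$ | $(1+o(1))\,\frac{127}{1008}\,\ell_0^7\log(1/\tau)$ |
| $3<n<4$ | between two constant multiples of $\tau^{-(n-3)/(4-n)}$ |
| $n\ge4$ | infinite for small $\tau$ |

The pinning threshold is therefore $n=4$ for the scheme, whereas it is $n=3$ for the equation. For $n=3$ we identify the whole evolution. It converges to (1.2) on the time scale $\log(1/(\tau+b))$, with no relation imposed between $\tau$ and $b$.

## 2. Core formulation

### 2.1. Previous approach

Rigorous work on Tanner's law concerns the equation with slip in continuous time. Giacomelli and Otto [7] proved the spreading rate up to constants, and Giacomelli, Gnann and Otto [6] proved the law for traveling waves. Delgadino and Mellet [4, Theorem 1.11] showed that the apparent support grows at least at Tanner's speed. They obtained equality assuming that the limiting support is connected and that $\iint\rho\rho_{xx}^2$ converges to its value for the limit profile [4, Theorem 1.13].

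The time-dependent results rest on an entropy identity, and hence on a chain rule in time. For (1.3) this chain rule fails where a step changes the height by a large factor, which is where the contact line moves. Freezing the mobility at the old profile, as in [8], avoids the nonconvexity of (1.3), but without regularization it forces $m=0$ on dry ground.

### 2.2. New formulation

We replace the entropy by an inequality between the energy released in one step and the motion of the edges. For one step of (1.3), write
$$u_0=\rho^k,\quad u=\rho^{k+1},\quad v=u-u_0,\quad w=\tfrac12(u+u_0),\quad\delta=\mathcal E(u_0)-\mathcal E(u),\quad A=\int\frac{m^2}{M(w)}.$$
Let $N_\rho(x)=\int_x^\infty\rho$, and put $N=N_u$, $N_0=N_{u_0}$ and $\bar N=N_w$. Then $m=N-N_0$, $m_x=-v$ and $|m|\le2\bar N$.

Unless stated otherwise, constants $c,C>0$ depend only on $n$ and on an upper bound $E_0$ for $\mathcal E(\rho^0)$. Integrating $(\rho^{3/2})_x$ gives
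$$\rho^3\le\tfrac92\,\mathcal E(\rho)\min\{N_\rho,1-N_\rho\}\qquad(\rho\in\mathcal P).\tag{2.1}$$

**Remark 2.1.** Suppose that $\rho_j\in\mathcal P$ have bounded energy, that intervals $I_j$ converge to a compact interval $I$, and that $\int_{I_j}\rho_j\to1$. By (2.1) and the Arzelà–Ascoli theorem, a subsequence converges uniformly and weakly in $H^1$ to an element of $\mathcal P$ supported in $I$. In particular, $\liminf\mathcal E(\rho_j)\ge6|I|^{-3}$.

A *cutoff at mass* $\mu<1/2$ is a nondecreasing Lipschitz function $\phi:[0,1]\to[0,1]$ that vanishes near $0$, equals $1$ on $[\mu,1]$, and satisfies $t\phi'(t)\le2$. It defines the apparent edges and width
$$X^+(\rho)=\int\big(\phi(N_\rho(x))-\mathbf 1_{x<0}\big)dx,\qquad X^-(\rho)=X^+(\rho(-\cdot)),\qquad L=X^++X^-.$$
If $N_\rho(x)\ge\mu$, then $X^+\ge x$. Hence $[-X^-,X^+]$ carries mass at least $1-2\mu$. If $\rho$ is supported in $[-a,a]$, then $X^\pm\le a$. Considering the cases $|m|\le\bar N$ and $|m|>\bar N$ separately, we also find
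$$|\phi(N)-\phi(N_0)|\le4|m|/\bar N\quad\text{where }\bar N>0.\tag{2.2}$$
Following the mass near a contact line across many scales is also the basis of the pinning proof in [11].

Section 3 states the estimates for one step, Section 4 gives the spreading theorems, and Section 5 concludes. The proofs occupy Appendices A–C.

## 3. Analysis of one step

### 3.1. Optimality conditions and slope estimate

On $\{w>0\}$, define
$$g=\frac{m}{\tau M(w)},\qquad R=\frac\tau4M'(w)g^2\ge0.$$

**Lemma 3.1.** *Problem (1.3) has a minimizer. Every minimizer satisfies*
$$A=\tau^2\!\int M(w)g^2\le2\tau\delta,\qquad\int v_x^2\le2(n-1)\delta,\qquad\int wR\le\frac n2\,\delta.\tag{3.1}$$
*Moreover, $u\in C^2(\{u>0\})$, and $P=u_{xx}+R$ satisfies $P_x=g$ on that set.*

**Theorem 3.2.** *Let $3\le n<4$. There is $c_0=c_0(n)\in(0,1)$ with the following property. Suppose that $\kappa>0$ and*
$$Y=(c_0\tau\kappa^4)^{1/(4-n)},\qquad\delta\le c_0\kappa Y.\tag{3.2}$$
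*Then every $x_0$ with $u(x_0)\ge Y$ is an endpoint of a possibly degenerate interval $I$, on which $u$ is monotone and $Y/20\le u\le u(x_0)$, such that*
$$|u_x(x_0)|\le4\kappa+\Big(\frac52\int_I|u_x|^{1/2}u|g|\,dx\Big)^{2/5}.\tag{3.3}$$

**Remark 3.3.** Both statements are proved in Appendix A. The use of $\frac12u_x^2-uu_{xx}$ together with the weight $|u_x|^{1/2}$ comes from [4, Lemma 3.1], where the contact angle is known to vanish. Here a comparison argument shows that minimality forces a small angle at the height $Y$. For $n=3$ this height is proportional to $\tau$.

### 3.2. A sharp inequality for the cubic mobility

For $n=3$, set
$$\varepsilon=\tau+b,\qquad\Lambda=\log(1/\varepsilon),\qquad\sigma=\tau/\Lambda.$$
Thus $\sigma$ is the step size in the slow time. The symbol $o(1)$ denotes a quantity that tends to zero with $\varepsilon$, uniformly over all steps with $\mathcal E(u_0)\le E_0$.

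**Theorem 3.4.** *Let $n=3$. For small $\varepsilon$ there is a cutoff at mass $\Lambda^{-2}$, depending only on $\varepsilon$, such that every step satisfies*
$$\sum_\pm\vartheta_\pm^2\Big[\frac12\big(X^\pm(u)-X^\pm(u_0)\big)+\frac\sigma9\big(\theta(L(u))^3-\vartheta_\pm^3\big)\Big]\le\delta+o(1)(\sigma+\delta),\tag{3.4}$$
*uniformly for $\vartheta_+,\vartheta_-$ in compact subsets of $(0,\infty)$.*

**Remark 3.5.** Appendix B contains the proof. No assumption is made on the shape of $u$, which may have necks or satellite drops. Deriving a limit evolution from sharp bounds on the dissipation follows the strategy of Sandier and Serfaty [13]. A formal variational treatment of Tanner's law appears in [9].

## 4. Application to spreading drops

In this section $(\rho^k)$ is any sequence of minimizers in (1.3), and $\rho^0\in\mathcal P$ is supported in $[-\ell_0/2,\ell_0/2]$. The three theorems are proved in Appendix C.

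### 4.1. Tanner's law

**Theorem 4.1.** *Let $n=3$, and let $\tau+b\to0$ in any manner, with $\tau>0$ and $b\ge0$. Assume that the initial data, which may depend on $(\tau,b)$, satisfy $\mathcal E(\rho^0)\to6\ell_0^{-3}$. Then, with $\ell(s)$ given by (1.2), for every $S>0$,*
$$\max_{0\le k\sigma\le S}\big\|\rho^k-\Pi_{\ell(k\sigma)}\big\|_{H^1(\mathbb R)}\to0,\qquad\sigma=\frac{\tau}{\log(1/(\tau+b))}.$$

**Example 4.2.** Suppose that a small physical slip length $b$ is simulated with $\tau=b^\alpha$, where $0<\alpha<1$. The time needed to reach a given larger width is then asymptotically $\alpha$ times its value for $\tau\le b$. The time step tends to zero, yet the spreading speed is too large by the factor $1/\alpha$.

### 4.2. Dependence on the mobility exponent

Let $T_H=\inf\{k\tau:\|\rho^k\|_\infty\le H\}$.

**Theorem 4.3.** *Let $b=0$ and $0<H<1/\ell_0$. There are $c,C>0$, depending only on $n,E_0,\ell_0,H$, such that for small $\tau$,*
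$$c\log(1/\tau)\le T_H\le C\log(1/\tau)\quad\text{if }n=3,$$
$$c\,\tau^{-\frac{n-3}{4-n}}\le T_H\le C\,\tau^{-\frac{n-3}{4-n}}\quad\text{if }3<n<4.$$

**Theorem 4.4.** *Let $b=0$, $n\ge4$ and $\rho^0=\Pi_{\ell_0}$. There is $\tau_0(n,\ell_0)>0$ such that $\rho^k=\Pi_{\ell_0}$ for all $k$ whenever $\tau<\tau_0$.*

The table in Section 1 follows by taking $H=3/(4\ell_0)$, which corresponds to $\ell(s)=2\ell_0$ in Theorem 4.1.

## 5. Conclusion

For $3\le n<4$, the implicit mobility in (1.3) gives the scheme a contact line motion that the equation does not have. For the physical exponent $n=3$ this motion is Tanner's law with slip length $\tau$, so its speed decays only like $1/\log(1/\tau)$.

The results concern global minimizers in one continuous space dimension. They do not cover a fixed spatial grid, or critical points that an iterative solver may return. Theorem 4.3 allows general compactly supported data, but the exact law is proved only for asymptotically parabolic data. Removing that restriction and finding the exact constant for $3<n<4$ are left open.

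## Appendix A. Proof of the slope estimate

We use that $M$ is increasing, that $M(\rho)\ge\rho^n$ and $\rho M'(\rho)\le nM(\rho)$, and that $M(t\rho)\ge t^nM(\rho)$ for $0\le t\le1$. Note also that $u\le2w$.

### A.1. Proof of Lemma 3.1

By (2.1), a minimizing sequence is bounded in $H^1\cap L^\infty$. Its momenta are therefore bounded in $L^2$, and so in $H^2$. A weak limit $m\in H^2$ vanishes at infinity, hence $u=u_0-m_x\in\mathcal P$. Local uniform convergence and Fatou's lemma show that $u$ is a minimizer.

Comparison with $u_0$ gives $A\le2\tau\delta$, and the bound on $\int wR$ follows. For $0<t<1$, the competitor $u-tv$ has momentum $(1-t)m$ and midpoint at least $(1-t)w$. Its action is thus at most $(1-t)^{2-n}A$. Letting $t\downarrow0$ gives $\int u_xv_x\le(n-2)\delta$. Since $\delta=\frac12\int v_x^2-\int u_xv_x$, this proves (3.1).

For $\zeta\in H^2$ compactly supported in $\{u>0\}$, the variation $(u+t\zeta_x,m-t\zeta)$ yields
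$$\int u_x\zeta_{xx}=\int g\zeta+\int R\zeta_x.\tag{A.1}$$
The functions $g$ and $R$ are continuous on $\{u>0\}$, so the last assertion follows. ∎

### A.2. Proof of Theorem 3.2

In this proof constants depend only on $n$, and $c_0$ is chosen small. By (3.1) and (3.2),
$$Y^{3-n}\int u^ng^2\le C\,Y^{3-n}\delta/\tau\le Cc_0^2\kappa^5.\tag{A.2}$$
By reflection we may assume $u_x(x_0)>4\kappa$.

*Step 1: a differential inequality.* Put $p(x)=u_x(x)+\int_{x_0}^xR$, so that $p_x=P$. Let $(x_-,x_+)$ be the maximal interval around $x_0$ on which $u>Y/20$ and $p>2\kappa$. On it,
$$|p-u_x|\le20n\delta/Y\le\kappa,\qquad\text{and hence}\qquad u_x\ge\kappa.$$
The interval is therefore bounded. At its right end, $p(x_+)=2\kappa$ and $P(x_+)\le0$.

On this interval $\int_x^{x_+}u^{-n}\le u(x)^{1-n}/\kappa$. The Cauchy–Schwarz inequality and (A.2) give
$$u(x)|P(x)-P(x_+)|\le u(x)\int_x^{x_+}|g|\le Cc_0\kappa^2\le\kappa^2/40.$$
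Define $G=\frac12u_x^2-u\,(P-P(x_+))-\kappa^2/40$. Then
$$u_x^2-\kappa^2/10\le2G\le u_x^2,\qquad G_x=u_x\big(P(x_+)-R\big)-ug\le u|g|.$$
Consequently $\big((2G)^{5/4}\big)_x\le\frac52u_x^{1/2}u|g|$ and $u_x\le\sqrt{2G}+\kappa/10$. For $x_-\le x\le x'\le x_+$ we obtain
$$u_x(x')\le u_x(x)+\frac\kappa{10}+\Big(\frac52\int_x^{x'}u_x^{1/2}u|g|\Big)^{2/5}.\tag{A.3}$$
If $p(x_-)=2\kappa$, then $u_x(x_-)\le3\kappa$, and (3.3) holds with $I=[x_-,x_0]$. It remains to exclude the case $u(x_-)=Y/20$.

*Step 2: the remaining case produces a corner.* Translate so that $x_-=0$, and define $r\le x_0/2$ by $u(2r)=Y$, $r>0$. Then $r\le Y/\kappa$. By (A.2),
$$\int_0^{2r}u_x^{1/2}u|g|\le\Big(\int u^ng^2\Big)^{1/2}\Big(\int_{Y/20}^Yy^{2-n}dy\Big)^{1/2}\le Cc_0\kappa^{5/2}.\tag{A.4}$$
Hence (A.3) gives $u_x(x')\le\frac65u_x(x)$ for $0\le x\le x'\le2r$. It follows that $Y-u(r)\le\frac65(u(r)-Y/20)$, so $u(r)\ge0.48\,Y$. Since $u(-r)\ge0$,
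$$\beta:=u(-r)-3u(0)+3u(r)-u(2r)\ge Y/4.$$

*Step 3: filling the corner lowers the functional.* Let $\psi$ be piecewise linear and supported in $[-r,2r]$, with values $0,1,-1,0$ at $-r,0,r,2r$. It has integral zero. Set $t=Y/40$, $\tilde u=u+t\psi$ and $\Psi(x)=\int_{-r}^x\psi$. Then
$$\mathcal E(u)-\mathcal E(\tilde u)=(t\beta-3t^2)/r\ge cY^2/r.$$
We have $\tilde u\ge u/2$ everywhere. On $[0,2r]$, $\tilde u\ge t$ and $|\Psi|\le r$. On $[-r,0]$, $\tilde u\ge t(1+x/r)$ and $\Psi=\frac r2(1+x/r)^2$.

The new momentum is $m-t\Psi$, and the new midpoint is at least $\frac12\max\{w,\tilde u\}$. The new action is therefore at most
$$CA+Ct^2\int_{-r}^{2r}\Psi^2\tilde u^{-n}\le C\tau\delta+CY^{2-n}r^3.$$
Minimality gives $cY^2/r\le C\delta+CY^{2-n}r^3/\tau$. Using $r\le Y/\kappa$ and (3.2), we get
$$c\le C\frac{\delta}{\kappa Y}+C\frac{Y^{4-n}}{\tau\kappa^4}\le2Cc_0.$$
This is false for small $c_0$. ∎

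### A.3. Two auxiliary bounds

Assume (3.2), and suppose that $|u_x|\le K-\kappa$ on $\{u\ge Y\}$ for some $K\ge\kappa$. By (3.1),
$$\tfrac12|v(x)-v(y)|\le\big(\tfrac32\delta|x-y|\big)^{1/2}\le\kappa|x-y|+Y.$$
Hence both $\rho=u$ and $\rho=w$ satisfy
$$|\rho(x)-\rho(y)|\le K|x-y|+2Y,\qquad\rho^2\le C(KN_\rho+Y^2).\tag{A.5}$$
The second bound follows by integrating the first to the right of $x$.

Next, let $Z\subset\{0<\bar N\le\mu\}$ be a measurable set on which $M(w)\le2w^n$. Since $|m|\le2\bar N$ and $w=-\bar N_x$, Hölder's inequality gives
$$\int_Z\frac{|m|}{\bar N}\le C\int_Z\Big(\frac{m^2}{w^n}\Big)^{\frac1{n+1}}\big(w\bar N^{-2/n}\big)^{\frac n{n+1}}\le C\big(A\mu^{n-2}\big)^{\frac1{n+1}}.\tag{A.6}$$

## Appendix B. Proof of the one-step inequality

Let $n=3$ and let $\varepsilon$ be small. Put $e=\delta/\sigma$, so that $\Lambda\int M(w)g^2\le2e$. Define
$$J=\lfloor\sqrt\Lambda\rfloor,\qquad q=\exp(\Lambda/J),\qquad h_i=\varepsilon q^i\quad(1\le i\le J).$$
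Then $h_J=1$, and $q$ grows faster than every power of $\Lambda$.

For $2\le i\le J$, let $\mu_i^-=\Lambda^2h_{i-1}^2$ and $\mu_i^+=\Lambda^{-2}h_i^2$. Let $\phi_i(t)$ be $0$ below $\mu_i^-$, $1$ above $\mu_i^+$, and affine in $\log t$ in between. There $t\phi_i'(t)=(1+o(1))J/(2\Lambda)$. The cutoff in Theorem 3.4 is
$$\phi=\sum_{i=2}^J\omega_i\phi_i,\qquad\omega_i=\int_{(i-1)/J}^{i/J}z^{-1/3}dz\Big/\int_{1/J}^1z^{-1/3}dz.$$
The denominator tends to $3/2$. We write $\Delta X^\pm=X^\pm(u)-X^\pm(u_0)$.

### B.1. Steps with large dissipation

Take $\kappa=c_0^{-2/5}((1+e)/\Lambda)^{1/5}$ and $Y=c_0\tau\kappa^4$. Then (3.2) holds, and $c\tau/\Lambda\le Y\le C\tau(1+e)^{4/5}$.

On an interval $I'$ where $u$ is monotone with values in $[y,y']$, the Cauchy–Schwarz inequality gives
$$\int_{I'}|u_x|^{1/2}u|g|\le\Big(\int_{I'}M(u)g^2\Big)^{1/2}\Big(\log\frac{y'+b}{y+b}\Big)^{1/2}.\tag{B.1}$$
Since $u\le C$ and $Y/20+b\ge c\varepsilon/\Lambda$, Theorem 3.2 yields
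$$|u_x|\le4\kappa+Ce^{1/5}\quad\text{on }\{u\ge Y\}.\tag{B.2}$$
Thus (A.5) holds with $K=C(1+e)^{1/5}\ge1$.

The difference $\phi(N)-\phi(N_0)$ vanishes unless $\bar N\ge\varepsilon^2$. On the part of this set where $w\ge b$ and $\bar N\le Y^2/K$, we apply (A.6). On the remaining part, $w^2+bw\le CK\bar N$, so the integral of $M(w)\bar N^{-2}$ there is at most $CK\Lambda$. By (2.2) and the Cauchy–Schwarz inequality, and by reflection for $X^-$,
$$|\Delta X^\pm|\le C(AY^2/K)^{1/4}+C(AK\Lambda)^{1/2}\le C\tau(1+e)^{3/5}.$$
If $e>\Lambda^5$, this is at most $C\delta/\Lambda$, and also $\sigma\le\Lambda^{-5}\delta$. Moreover $L(u)\ge c$, because $u\le C$. Hence (3.4) holds for such steps.

**For the rest of this appendix we assume $e\le\Lambda^5$.** Then $K\le C\Lambda$ and $Y+\delta+b\le C\Lambda^4h_1/q$.

### B.2. Sharp energy dissipation

Fix $x$. Put $W=\max\{w(x),h_1\}$ and $r=W/\Lambda^2$, and let $I$ be an interval of length $r$ containing $x$. By (A.5), $w\le2W$ on $I$, so
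$$r^{-4}\int_Im^2\le Cr^{-4}W^3A\le C\Lambda^8\delta/q.$$
The scaled Sobolev inequality and (3.1) give
$$r^{-3}m(x)^2+r^{-1}v(x)^2\le C\int_I\big(r^{-4}m^2+m_{xx}^2\big)\le C\delta.$$
Since $\delta\le C\Lambda^4W/q$, we conclude that $|v(x)|\le\Lambda^{-3}W$ and $|m(x)|\le\Lambda^{-3}W^2$. Together with (A.5), this shows that
$$\begin{aligned}&w\le2\max\{u,h_1\}&&\text{everywhere},\\&u,\,u_0=(1+o(1))\,w&&\text{on }\{u\ge h_1/2\},\\&N,\,N_0=(1+o(1))\,\bar N&&\text{on }\{\bar N\ge h_1^2\}.\end{aligned}\tag{B.3}$$

Comparison with $u_0$ controls only half of the dissipation. The next lemma recovers the other half above the height $h_1$.

**Lemma B.1.** $\Lambda\int_{\{u>h_1\}}M(w)g^2\le(1+o(1))\,e$.

*Proof.* Let $r=h_1/\Lambda^2$. Choose a smooth $\chi$ with $0\le\chi\le1$ that equals $1$ near $\{u\ge h_1\}$, is supported within distance $r$ of that set, and satisfies $r|\chi'|+r^2|\chi''|\le C$. By (A.5), $u\ge h_1/2$ on $\operatorname{supp}\chi$. The bounds on $v$ and $m$ above give $|(\chi m)_x|\le o(1)w$.

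Therefore $\tilde u=u_0-(\chi m)_x$ belongs to $\mathcal P$. Its momentum is $\chi m$, and its midpoint is $(1+o(1))w$ on $\operatorname{supp}\chi$. Its action is at most $(1+o(1))A$, so minimality gives $\mathcal E(u)\le\mathcal E(\tilde u)+o(1)\delta$.

Since $\tilde u=u+((1-\chi)m)_x$, convexity of $\mathcal E$ now yields
$$(1+o(1))\delta\ge\mathcal E(u_0)-\mathcal E(\tilde u)\ge\int u_x(\chi m)_{xx}+\int((1-\chi)m)_{xx}(\chi m)_{xx}.$$
By (A.1) and (3.1), the first integral equals $\tau\int\chi M(w)g^2+o(1)\delta$.

With $\xi=2\chi'm_x+\chi''m$, the second integral is at least $-\|\xi\|_2\|m_{xx}\|_2-\|\xi\|_2^2$. Cover $\operatorname{supp}\chi'$ by disjoint intervals of length $r$ that meet it, and call their union $\Gamma$. On $\Gamma$ we have $w\le4h_1$, so $r^{-4}\int_\Gamma m^2\le C\Lambda^8\delta/q$. Interpolation on each interval and summation give
$$\|\xi\|_2^2\le C\Big(r^{-2}\|m\|_{L^2(\Gamma)}\|m_{xx}\|_2+r^{-4}\|m\|_{L^2(\Gamma)}^2\Big)=o(1)\delta.$$
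The second integral is thus at least $-o(1)\delta$. ∎

### B.3. A profile that dominates all slopes

Let $x_c$ maximize $u$ on the compact interval $\{\Lambda^{-1}\le N\le1-\Lambda^{-1}\}$. We treat the right of $x_c$; the left is symmetric. For $2\le i\le J$ set
$$B_i=\{x>x_c:\ h_{i-1}<u\le h_i\},\qquad d_i=\Lambda\int_{B_i}M(w)g^2,$$
omitting the upper bound on $u$ when $i=J$. Let $d(z)=Jd_i$ on $((i-1)/J,i/J]$, and $d=0$ on $[0,1/J]$. Define
$$D^+=\int_0^1d\le2e,\qquad\Theta(z)=\Big(\frac52\int_0^z\sqrt d\Big)^{2/5}\le Ce^{1/5}.\tag{B.4}$$

We claim that, with a suitable positive error term,
$$-u_x\le\Theta_i:=\Theta\big(\tfrac{i-1}J\big)+o(1)(1+e)^{1/5}\quad\text{on }\{x>x_c:\ Y\le u\le h_i\},\tag{B.5}$$
again without the upper bound on $u$ when $i=J$.

Indeed, at a point with $u_x<0$, the interval in Theorem 3.2 lies to the right of that point. By (B.1), its part below $h_1$ contributes at most $C(e/J)^{1/2}$ to the integral in (3.3). By (B.1) and (B.3), its part in $B_l$ contributes at most $(1+o(1))(d_l/J)^{1/2}$. Finally,
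$$\sum_{l=2}^{i-1}(d_l/J)^{1/2}=\int_0^{(i-1)/J}\sqrt d,\qquad(d_i/J)^{1/2}\le(2e/J)^{1/2},\qquad\kappa=o(1)(1+e)^{1/5}.$$
This proves (B.5).

**Lemma B.2.** $\displaystyle\frac{3}{2\sigma}|\Delta X^+|\le\int_0^1z^{-1/3}\sqrt{\Theta d}\,dz+o(1)(1+e)$.

*Proof.* Let $Z_i=\{\mu_i^-/2\le\bar N\le2\mu_i^+\}$. By (B.3),
$$|\phi_i(N)-\phi_i(N_0)|\le(1+o(1))\frac{J|m|}{2\Lambda\bar N}\mathbf 1_{Z_i}.$$
On $Z_i$ we have $N<\Lambda^{-1}$, so $x>x_c$, and (A.5) gives $u\le h_i$. Thus $Z_i\subset B_i\cup\{u\le h_{i-1}\}$.

Put $a=(w^2+bw)/(2\bar N)$. On $Z_i\setminus B_i$ we have $w\le2h_{i-1}$, so $a\le C\Lambda^{-2}$. For $x\in Z_i\cap B_i$, (B.5) gives
$$\tfrac12\big(u(x)^2-Y^2\big)=-\int_x^\infty uu_x\mathbf 1_{\{Y<u<u(x)\}}\le\Theta_iN(x),$$
and therefore $a(x)\le(1+o(1))\Theta_i$ by (B.3).

Now use
$$\frac{|m|}{2\tau\bar N}=\big(\Lambda M(w)g^2\big)^{1/2}a^{1/2}\Big(\frac w{2\Lambda\bar N}\Big)^{1/2},\qquad\int_{Z_i}\frac w{2\Lambda\bar N}\le\frac1J.$$
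The Cauchy–Schwarz inequality on the two parts of $Z_i$ yields
$$\frac1\sigma\int|\phi_i(N)-\phi_i(N_0)|\le(1+o(1))\sqrt{Jd_i\Theta_i}+C\sqrt{Je}/\Lambda.$$
Multiply by $\frac32\omega_i$ and sum over $i$. The claim follows because $\Theta$ is nondecreasing, $\Theta\le Ce^{1/5}$, and $\int_0^1z^{-1/3}\sqrt d\le\sqrt{6e}$. ∎

**Lemma B.3.** $\Theta(1)^3\ge\theta(L(u))^3-o(1)(1+e)$.

*Proof.* Otherwise there are $\eta>0$ and steps with $\varepsilon\to0$ for which $\theta(L(u))^3-\Theta(1)^3\ge\eta(1+e)$. Since $L(u)\ge c$, both $e$ and $L(u)$ are bounded along this sequence. By Remark 2.1, after translation and extraction, $L(u)\to\bar L$ and $u\to\bar u$ uniformly, where $\bar u\in\mathcal P$ is supported in an interval of length $\bar L$. By (2.1), we may also assume that $x_c$ converges to a maximum point of $\bar u$.

On compact subsets of $\{\bar u>0\}$, (3.1) gives $g\to0$ in $L^2$ and $R\to0$ in $L^1$. Hence $\bar u_{xxx}=0$ there, and $\bar u$ is a sum of disjoint parabolic caps.

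A cap has area $\frac23$ times its height times its base, so $1\le\frac23\bar L\max\bar u$. The contact angle of the cap containing $\lim x_c$ is therefore at least $4\max\bar u/\bar L\ge\theta(\bar L)$. By the mean value theorem, $-u_x$ takes values arbitrarily close to this angle at points right of $x_c$ where $u$ is bounded below. Then (B.5) with $i=J$ gives $\liminf\Theta(1)\ge\theta(\bar L)$, a contradiction. ∎

### B.4. Completion of the proof

**Lemma B.4.** *Let $0\le d\in L^1(0,1)$, and let $\Theta(z)=(\frac52\int_0^z\sqrt d)^{2/5}$. For every $\vartheta>0$,*
$$\int_0^1z^{-1/3}\sqrt{\Theta d}\,dz+\frac{\Theta(1)^3}3\le\frac3{\vartheta^2}\int_0^1d\,dz+\frac{\vartheta^3}3.$$

Equality holds for $\Theta=\vartheta z^{1/3}$. This is Voinov's profile [15], since $z$ is a normalized logarithm of the height.

*Proof.* Replacing $d$ by $\vartheta^{-5}d$, we may take $\vartheta=1$. Call the first integral $Q$. Since $(\Theta^3/3)'=\sqrt{\Theta d}$ and $\Theta=O(z^{1/5})$, integration by parts gives
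$$Q=\tfrac13\Theta(1)^3+\tfrac19\int_0^1z^{-4/3}\Theta^3.$$
Young's inequality, used twice, gives
$$2z^{-1/3}\sqrt{\Theta d}\le3d+\tfrac13z^{-2/3}\Theta\le3d+\tfrac19z^{-4/3}\Theta^3+\tfrac29z^{-1/3}.$$
Integrating, we obtain $2Q\le3\int d+Q-\frac13\Theta(1)^3+\frac13$. ∎

Let $D^-$ be the analogue of $D^+$ on the left of $x_c$. Lemmas B.2–B.4 and their reflections give
$$\frac3{2\sigma}\Delta X^\pm+\frac13\big(\theta(L(u))^3-\vartheta_\pm^3\big)\le\frac{3D^\pm}{\vartheta_\pm^2}+o(1)(1+e).$$
Multiply by $\sigma\vartheta_\pm^2/3$ and add the two inequalities. By Lemma B.1, $\sigma(D^++D^-)\le(1+o(1))\delta$, and (3.4) follows. ∎

## Appendix C. Proof of the spreading theorems

Write $X_k^\pm$, $L_k$ and $\mathcal E_k$ for the values at $\rho^k$, and put $\delta_k=\mathcal E_k-\mathcal E_{k+1}$. Then $\delta_k\ge0$ and $\sum\delta_k\le E_0$.

### C.1. Proof of Theorem 4.1

All estimates are uniform for $k\sigma\le S$, and constants may depend on $S$ and $\ell_0$. Summing (3.4) with a fixed $\vartheta_\pm=\vartheta$ gives
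$$L_k\le\ell_0+2E_0\vartheta^{-2}+\tfrac49\vartheta^3k\sigma+o(1).\tag{C.1}$$
Thus $c\le L_k\le C$, and Remark 2.1 gives $\mathcal E_k\ge6L_k^{-3}-o(1)$.

Let $\ell_k=\ell(k\sigma)$ and $\theta_k=\theta(\ell_k)$, and define the modulated energy
$$\mathcal F_k=\mathcal E_k+\tfrac12\theta_k^2L_k-24\ell_k^{-3}=\big(\mathcal E_k-6L_k^{-3}\big)+\frac6{\ell_k^3}\Big[\Big(\frac{\ell_k}{L_k}\Big)^3+3\frac{L_k}{\ell_k}-4\Big].$$
The square bracket is nonnegative and vanishes only for $L_k=\ell_k$.

Along (1.2) we have $(\frac12\theta^2)'=-\frac43\theta^5/\ell$ and $(24\ell^{-3})'=-\frac43\theta^5$. Use (3.4) with $\vartheta_\pm=\theta_k$, and put $y=L_{k+1}/\ell_k$. This gives
$$\mathcal F_{k+1}-\mathcal F_k\le\tfrac29\sigma\theta_k^5\big[1-y^{-6}-6(y-1)\big]+o(1)(\sigma+\delta_k).$$
The bracket here is nonpositive, by convexity of $y^{-6}$. Since $L_0\le\ell_0$, we obtain
$$\mathcal F_k\le\mathcal E(\rho^0)-6\ell_0^{-3}+o(1).$$
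Up to this point the initial energy was only required to be bounded. Under the hypothesis of the theorem the right side tends to zero, so
$$L_k=\ell_k+o(1),\qquad\mathcal E_k=6\ell_k^{-3}+o(1).\tag{C.2}$$

It remains to locate the drop. By (C.2), summation by parts and (1.2),
$$\sum_{j<k}2\theta_j^{-2}\delta_j=\ell_k-\ell_0+o(1),\qquad\sum_{j<k}\tfrac23\sigma\theta_j^3=\ell_k-\ell_0+o(1).$$
Fix $\lambda>0$. Apply (3.4) at step $j$ with $\vartheta_+=\lambda\theta_j$ and $\vartheta_-=\theta_j$, multiply by $2\theta_j^{-2}$, and sum. Using (C.2), we find
$$(\lambda^2-1)(X_k^+-X_0^+)\le\tfrac13\lambda^2(\lambda^3-1)(\ell_k-\ell_0)+o(1).$$
Divide by $\lambda^2-1$, let $\varepsilon\to0$, and then let $\lambda\to1$ from both sides. This shows that $X_k^+-X_0^+=\frac12(\ell_k-\ell_0)+o(1)$.

Since $X_0^\pm\le\ell_0/2$ and $L_0\to\ell_0$, we conclude that $X_k^\pm=\ell_k/2+o(1)$. Now take any sequence with $\varepsilon\to0$ and $k\sigma\to s$. By Remark 2.1 and (C.2), every limit point of $\rho^k$ is supported in $[-\ell(s)/2,\ell(s)/2]$ and has energy at most $6\ell(s)^{-3}$. It therefore equals $\Pi_{\ell(s)}$. Uniform convergence and unit mass give convergence in $L^2$, and convergence of the energies upgrades this to $H^1$. ∎

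### C.2. Proof of Theorem 4.3

If $\|\rho^k\|_\infty\le H$, then $L_k\ge(1-2\mu)/H$ for any cutoff at mass $\mu$. Since $1/H>\ell_0$, the lower bounds on $T_H$ will follow from upper bounds on $L_k-\ell_0$.

*The case $n=3$.* For the lower bound, take $\vartheta$ large and then $k\sigma$ small in (C.1). For the upper bound, fix $\eta\in(0,1)$. One of the first $\lceil E_0/(\eta\sigma)\rceil$ steps has $e\le\eta$. For that step, (B.2) and (A.5) give $\|u\|_\infty^2\le C\eta^{1/5}+o(1)$, which is below $H^2$ if $\eta$ is small.

*The case $3<n<4$.* Write $Y(\kappa)$ for the height in (3.2). Since $y^{2-n}$ is integrable at infinity, the computation (A.4) applies to the whole interval $I$ in (3.3). Hence (A.5) holds with $K=C\kappa$ whenever (3.2) does.

For the upper bound, fix a small $\kappa$. One of the first $\lceil E_0/(c_0\kappa Y(\kappa))\rceil$ steps satisfies (3.2). For that step, $\|u\|_\infty^2\le C(\kappa+Y(\kappa)^2)\le H^2$ if $\tau$ is small. Thus $T_H\le C\tau^{1-1/(4-n)}$.

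For the lower bound, put $\nu=Y(1)^2$ and use $\phi(t)=\min\{(t/\nu-1)_+,1\}$, a cutoff at mass $2\nu$. Fix $\kappa_0\ge1$. For a given step, take the smallest $\kappa\ge\kappa_0$ satisfying (3.2), and put $\mu=Y^2/\kappa\ge\nu$. By (2.2), (A.6) and (3.2), the set $\{\bar N\le4\mu\}$ contributes at most
$$C(A\mu^{n-2})^{1/(n+1)}\le CY/\kappa$$
to $|X^+(u)-X^+(u_0)|$.

Where $\bar N>4\mu$ and $\phi(N)\ne\phi(N_0)$, we have $\min\{N,N_0\}<2\nu$, so $|m|\ge\bar N$. By (A.5) we also have $w^2\le C\kappa\bar N$ there, and so
$$m^2/w^n\ge c\,\kappa^{-n/2}\mu^{2-n/2}\ge c\,\tau\kappa^2.$$
This set therefore has measure at most $C\delta/\kappa^2\le CY/\kappa$.

By the choice of $\kappa$, we have $Y/\kappa\le Y(\kappa_0)/\kappa_0+C\delta/\kappa_0^2$. Summing over the steps and both edges gives
$$L_k\le\ell_0+CE_0\kappa_0^{-2}+Ck\,Y(\kappa_0)/\kappa_0.$$
Choose $\kappa_0$ large. The height cannot reach $H$ before $k\ge c\,\tau^{-1/(4-n)}$, which is the claimed bound. ∎

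### C.3. Proof of Theorem 4.4

It suffices to consider one step from $u_0=\Pi_{\ell_0}$. Constants may depend on $\ell_0$. Put $a=\ell_0/2$, and let $\eta$ and $\mu$ be the maximum and the mass of $u$ on $\{|x|\ge a\}$. Comparison with $u_0$ and integration by parts give
$$\frac12\int v_x^2+\frac A{2\tau}\le-\int(u_0)_xv_x=\theta(\ell_0)\Big(u(a)+u(-a)+\frac{2\mu}{\ell_0}\Big)\le C(\eta+\mu).\tag{C.3}$$

Suppose that $\eta>0$. On $[a,\infty)$ we have $m=N$, $v=u$ and $w\le\eta$. There $m\ge N(a)/2$ on an interval of length $N(a)/(2\eta)$, so $A\ge cN(a)^3\eta^{-n-1}$. The same argument applies on the left. Since $A\le C$ and $\eta\le C$, it follows that $\mu\le C\eta^{(n+1)/3}\le C\eta$. Then (C.3) becomes
$$\int v_x^2\le C\eta,\qquad A\le C\tau\eta.$$

By reflection, assume that $\eta=u(x_0)$ with $x_0\ge a$. The first bound gives $u\ge\eta/2$ on $[x_0,x_0+c\eta]$, so $m\ge c\eta^2$ on the first half of this interval. Since $n\ge4$ and $\eta\le C$,
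$$A\ge c\,\eta^{5-n}\ge c\,\eta.$$
For small $\tau$ this contradicts $A\le C\tau\eta$. Hence $\eta=\mu=0$, and (C.3) gives $v=0$. ∎
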